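# Why Do Minimum-Norm Shallow Denoisers Align with Rays? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network (NN) denoisers drive many methods for restoring and generating images, yet the function that a trained denoiser computes is rarely known exactly. Zeno et al. (2023) determined it for shallow ReLU networks of minimal weight norm, when the clean samples lie on rays that meet at obtuse angles. The minimizer is unique, and it is a sum of one-dimensional denoisers, one for each ray. In this paper, we give a short, self-contained proof of their theorem. We evaluate an affine identity at the midpoints between consecutive samples and bound the result by expanding two squares. This gives existence, the optimal cost and uniqueness together, without modifying the network or using the univariate theory. The proof also allows right angles, so the minimizer for orthogonal data is unique as well.

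## 1 Introduction

Denoising is both a classical task in signal processing and the basic step of diffusion models (Ho et al., 2020). When the noise is small, many networks fit the noisy training samples perfectly, and they can behave very differently elsewhere. Vanishing weight decay selects those of minimal representation cost, the *min-cost* solutions (Savarese et al., 2019; Ongie et al., 2020). With multivariate inputs, few such solutions are known in closed form.

The main theorem of Zeno et al. (2023, Theorem 3) provides one, for samples on rays with pairwise obtuse angles. Its proof is an exchange argument. Starting from a minimizer, one splits each unit into its projections onto the rays and checks that the new network still fits the data. One then shows that splitting strictly lowers the cost of a misaligned unit. This takes two geometric lemmas, with three exceptional cases and an eigenvalue computation. Finally, the problem on each ray is solved through Hanin's (2021) classification of univariate min-cost interpolants.

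We instead bound the cost of every interpolant directly, and read off the minimizer from the case of equality.

**Our Contributions.**

- We prove the theorem in full, for any dimension, number of rays and number of samples per ray. The proof (Appendices A.1 and A.2) has no case analysis and uses no outside result.
- The same proof covers right angles. For orthogonal data, Zeno et al. (2025) noted that the formula still gives *a* minimizer. We show that it is the only one.
- The argument carries over to the perturbed rays of Zeno et al. (2023, Proposition 3).

## 2 Preliminaries and problem setting

We use the setting of Zeno et al. (2023, Section 5).

**Denoiser model.** A function $f:\mathbb R^d\to\mathbb R^d$ is *realizable* if, for some finite $K$,

$$
f(y)=\sum_{k=1}^K a_k\,[w_k^\top y+b_k]_+ + Vy+c, \tag{1}
$$

where $a_k,w_k,c\in\mathbb R^d$, $b_k\in\mathbb R$, $V\in\mathbb R^{d\times d}$ and $[t]_+=\max(t,0)$.

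**Representation cost.** The biases and the skip connection are not penalized. Taking infima over all representations (1) of $f$, we set

$$
R(f)=\inf\ \frac12\sum_k\big(\|a_k\|^2+\|w_k\|^2\big)
=\inf\Big\{\sum_k\|a_k\| \;:\; \|w_k\|=1\text{ for all }k\Big\}.
$$

The two forms agree because the best rescaling of a unit costs $\|a_k\|\|w_k\|$, and units with $w_k=0$ can be absorbed into $c$.

**Interpolation on balls.** Let $X\subset\mathbb R^d$ be a finite set of clean samples. Fix $\rho>0$ such that the closed balls $B(x,\rho)$, $x\in X$, are pairwise disjoint. We study the problem

$$
\min_f R(f)\quad\text{s.t.}\quad f(y)=x\ \text{ for all }x\in X,\ y\in B(x,\rho). \tag{2}
$$

A realizable function that satisfies these constraints is called *feasible*.

## 3 Minimal norm forces alignment with the data

### 3.1 Training data on rays

Let $u_1,\dots,u_L$ be unit vectors, and let

$$
X=\{c^{(\ell)}_n u_\ell : 1\le \ell\le L,\ 0\le n\le N_\ell\},\qquad 0=c^{(\ell)}_0<c^{(\ell)}_1<\dots<c^{(\ell)}_{N_\ell}.
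$$

Thus the origin is the first sample on every ray. The one-dimensional denoiser of ray $\ell$ is the continuous function $\phi_\ell:\mathbb R\to\mathbb R$ that equals $c_n^{(\ell)}$ on $[c_n^{(\ell)}-\rho,\,c_n^{(\ell)}+\rho]$, is affine between consecutive such intervals, and is constant on each of the two remaining half-lines. In particular, $\phi_\ell(t)=0$ for $t\le\rho$.

**Theorem 1.** *Suppose that $u_\ell^\top u_j\le 0$ for all $\ell\ne j$. Then (2) has exactly one minimizer, namely*

$$
f^*(y)=u_1\phi_1(u_1^\top y)+\dots+u_L\phi_L(u_L^\top y). \tag{3}
$$

Theorem 3 of Zeno et al. (2023) is the case in which all these inner products are strictly negative. All results of this section are proved in Appendix A.

**The minimizer, edge by edge.** An *edge* $e=(x,x')$ is a pair of consecutive samples on a ray, directed away from the origin. Its direction, midpoint, half-gap and slope are

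$$
u_e=\frac{x'-x}{\|x'-x\|},\qquad m_e=\frac{x+x'}2,\qquad \delta_e=\frac{\|x'-x\|}{2}-\rho>0,\qquad s_e=\frac{\|x'-x\|}{2\delta_e}.
$$

Let $t_e(y)=u_e^\top(y-m_e)$ be the coordinate along $e$. Each $\phi_\ell$ is a sum of ramps, one per edge, so (3) reads

$$
f^*=\sum_e s_e u_e\big([t_e+\delta_e]_+-[t_e-\delta_e]_+\big). \tag{4}
$$

We will see that the optimal cost is $2\sum_e s_e$.

**Why the units align.** Consider the units that switch on along an edge $(x,x')$. Since a feasible function is constant near both endpoints, the affine maps computed by these units sum to the constant $x'-x$. We evaluate this sum at the midpoint. Because a unit must avoid both balls, its value there is largest in magnitude when its boundary is perpendicular to the edge and tangent to one of the balls. The angle condition ensures that a unit gains nothing by serving several rays at once. Hence an optimal network can use only the units in (4).

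**The angle condition is sharp.** Take two distinct rays with $u_1^\top u_2>0$, each carrying a nonzero sample, and let $cu_2\neq0$ be a sample. At $y=cu_2+\rho u_1\in B(cu_2,\rho)$ we have $\phi_1(u_1^\top y)>0$, so $f^*(y)\ne cu_2$. Thus (3) is not even feasible.

### 3.2 Special cases: simplexes and orthogonal data

Replacing $f(y)$ by $f(y+x_1)-x_1$ translates the data and preserves the cost. The rays may therefore start at any sample $x_1$. A single ray then gives the minimizer for co-linear data (Zeno et al., 2023, Corollary 1). One sample per ray gives the following.

**Corollary 1.** *Let $X=\{x_1,\dots,x_N\}$, where $(x_i-x_1)^\top(x_j-x_1)\le0$ for all distinct $i,j>1$. Then the unique minimizer of (2) is $x_1$ plus the sum (4) over the edges $(x_1,x_n)$, $n=2,\dots,N$.*

This includes the obtuse simplex of Zeno et al. (2023, Proposition 2) and the orthogonal datasets of Zeno et al. (2025).

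### 3.3 Training data near rays

Now let $X$ consist of $L$ chains $0=x_0^{(\ell)},x_1^{(\ell)},\dots,x_{N_\ell}^{(\ell)}$ that share only the origin and need not be straight. Edges join consecutive samples of a chain. The following assumptions are those of Zeno et al. (2023, Appendix C.2.1), except that (A1) allows equality.

- **(A1)** Edges $e,e'$ of different chains satisfy $u_e^\top u_{e'}\le0$.
- **(A2)** A closed halfspace that contains $B(x_n^{(\ell)},\rho)$ but not the origin also contains $B(x_j^{(\ell)},\rho)$ for every $j\ge n$.

**Proposition 1.** *Under (A1) and (A2), the function (4) is the unique minimizer of (2).*

## 4 Related works

The closest work is Zeno et al. (2023), to whom the problem, formula (3) and its perturbed version are due. We keep their first step, which orients all units away from the origin so that the affine part disappears (Lemma 1). Our Lemma 2 plays the role of their Lemmas 8 and 9, which also exploit the sign of the cross terms $u_i^\top u_j$. The new ingredients are the midpoint identity and the one-line proof of Lemma 2.

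Zeno et al. (2025) apply the original argument to orthogonal data without claiming uniqueness. At right angles, splitting a unit need not lower its cost: take $a=w=(u_1+u_2)/\sqrt2$. Our uniqueness comes from tangency to the balls, so it does not need strict angles. We know of no other proof of the theorem.

Univariate min-cost interpolants were studied by Savarese et al. (2019), Hanin (2021) and Debarre et al. (2022), and for vector outputs by Nakhleh et al. (2024). Our lower bound can be read as an explicit dual certificate, a standard device for such problems (Ergen and Pilanci, 2021; Del Grande et al., 2026), although we use no duality theory. In one dimension, the weights $q_{ke}$ below are values of the canonical certificate of Debarre et al. (2022). Recovering the units of a shallow network from the jumps of its Jacobian is also standard; see Dereich and Kassing (2022) for a study of minimal representations.

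## 5 Discussions

**Conclusions.** The alignment of min-cost denoisers with rays follows from one identity per edge and one inequality per unit. The univariate problem on balls is solved along the way, as the case $d=L=1$.

**Limitations.** Like the original theorem, our results concern shallow networks of arbitrary finite width that interpolate on whole balls. Lemma 2 needs non-acute angles, and we do not address the conjecture of Zeno et al. (2023) on acute simplexes.

## A Proofs of Results in Section 3

### A.1 Two lemmas

**Lemma 1.** *A realizable function $f$ that vanishes near the origin can be written as*

$$
f=\sum_k a_k[g_k]_+,\qquad g_k(y)=w_k^\top y+b_k,\qquad \|w_k\|=1,\quad b_k<0,\quad a_k\ne0,
$$

*where $R(f)=\sum_k\|a_k\|$ and no hyperplane $H_k=\{g_k=0\}$ meets an open set on which $f$ is constant.*

*Proof.* Call a representation (1) *reduced* if $\|w_k\|=1$, $a_k\neq0$ and the hyperplanes $H_k$ are distinct. Since $[t]_+=[-t]_++t$, we can reverse any unit by changing the affine part. So units with a common hyperplane can be merged. By the triangle inequality, any representation with unit $w_k$ can thus be reduced without increasing $\sum_k\|a_k\|$.

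In a reduced representation, the Jacobian of $f$ jumps by $a_kw_k^\top$ across $H_k$, at each point of $H_k$ that lies on no other hyperplane. Such points are dense in $H_k$. Hence $\bigcup_kH_k$ is the closure of the set where $f$ is not differentiable, and it misses every open set on which $f$ is constant. Moreover, $f$ determines the hyperplanes $H_k$ and the jump sizes $\|a_k\|$. All reduced representations therefore have the same cost, which must be $R(f)$.

As no $H_k$ contains the origin, we may reverse units until every $b_k<0$. Then $f$ and all its units vanish near the origin, so the affine part is zero. ∎

**Lemma 2.** *Let $w,u_1,\dots,u_n$ be unit vectors with $u_i^\top u_j\le0$ for $i\neq j$. Put $p_i=w^\top u_i$, and suppose that $|q_i|\le p_i$ for all $i$. Then $\|\sum_i q_iu_i\|\le1$, with equality only if $|q_i|=p_i$ for all $i$.*

*Proof.* Expanding both squares gives

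$$
\Big\|\sum_i q_iu_i\Big\|^2+\Big\|w-\sum_i p_iu_i\Big\|^2
=1+\sum_i(q_i^2-p_i^2)+\sum_{i\ne j}(p_ip_j+q_iq_j)\,u_i^\top u_j .
$$

Every term of the two sums on the right is nonpositive. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Let $y\in B(cu_\ell,\rho)$, where $cu_\ell$ is a sample on ray $\ell$. Then $|u_\ell^\top y-c|\le\rho$, and $u_j^\top y\le\rho$ for $j\ne\ell$. Hence $f^*(y)=cu_\ell$. So $f^*$ is feasible, and (4) gives $R(f^*)\le2\sum_es_e$.

**Lower bound.** Let $f$ be feasible, and write it as in Lemma 1. Each $g_k$ is the signed distance to a hyperplane that misses the open balls, so $|g_k(x)|\ge\rho$ for all $x\in X$. The affine map $\sum_{k:\,g_k(x)>0}a_kg_k$ agrees with $f$ near the sample $x$, so it is identically equal to $x$.

Since $g_k(0)<0$, the function $g_k$ changes sign at most once along each ray, and only from negative to positive. Say that unit $k$ *crosses* the edge $e=(x,x')$, written $k\sim e$, if $g_k(x)<0<g_k(x')$. Subtracting the affine maps at the two ends of $e$ gives

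$$
\sum_{k:\,k\sim e}a_k\,g_k(y)=x'-x=2s_e\delta_e\,u_e\qquad\text{for all }y\in\mathbb R^d. \tag{5}
$$

For $k\sim e$, put $p_{ke}=w_k^\top u_e\le 1$ and $q_{ke}=g_k(m_e)/\delta_e$. The ends of $e$ are $m_e\pm(\delta_e+\rho)u_e$. So the inequalities $g_k(x)\le-\rho$ and $g_k(x')\ge\rho$ say that $\delta_e|q_{ke}|\le(\delta_e+\rho)p_{ke}-\rho$, that is,

$$
|q_{ke}|\le p_{ke}-\frac{\rho}{\delta_e}(1-p_{ke})\le p_{ke}. \tag{6}
$$

The edges crossed by unit $k$ lie on different rays. By Lemma 2, the vector $z_k=\sum_{e:\,k\sim e}q_{ke}u_e$ therefore has norm at most $1$. Now evaluate (5) at $y=m_e$, take the inner product with $u_e/\delta_e$, and sum over the edges:

$$
2\sum_es_e=\sum_ka_k^\top z_k\le\sum_k\|a_k\|=R(f). \tag{7}
$$

Thus $f^*$ is a minimizer.

**Uniqueness.** If $f$ is also a minimizer, then (7) is an equality, so $\|z_k\|=1$ for every $k$. Hence unit $k$ crosses some edge, and by Lemma 2, $|q_{ke}|=p_{ke}$ for each edge $e$ that it crosses. By (6), this forces $p_{ke}=1$ and $q_{ke}=\pm1$. In other words, $w_k=u_e$ and $g_k=t_e\pm\delta_e$. Different rays have different directions, so each unit crosses exactly one edge. Grouping the units by edge gives

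$$
f=\sum_e\big(\alpha_e[t_e+\delta_e]_+-\beta_e[t_e-\delta_e]_+\big),\qquad \alpha_e,\beta_e\in\mathbb R^d .
$$

Identity (5) now reads $\alpha_e(t+\delta_e)-\beta_e(t-\delta_e)=2s_e\delta_eu_e$ for all $t\in\mathbb R$. Therefore $\alpha_e=\beta_e=s_eu_e$, and $f=f^*$ by (4). ∎

### A.3 Proof of Proposition 1

The lower bound and the uniqueness argument used only two properties of the rays. First, once $g_k$ is positive at a sample, it is positive at all later samples of that ray. For chains, this follows from (A2) applied to the halfspace $\{g_k\ge0\}$. Second, edges on different rays have directions with nonpositive inner product, and in particular different directions. This is (A1). It remains to show that (4) is feasible.

Fix a chain $0=x_0,x_1,\dots,x_N$, and let $v_n$ be the direction of the edge $(x_{n-1},x_n)$. We show by strong induction on $n$ that $v_n^\top v_j\ge0$ for all $j>n$. By the induction hypothesis,

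$$
v_n^\top x_n=\sum_{i\le n}\|x_i-x_{i-1}\|\,v_n^\top v_i\ge\|x_n-x_{n-1}\|>\rho .
$$

Whenever $v_n^\top x_j>\rho$, the halfspace $\{y:v_n^\top y\ge v_n^\top x_j-\rho\}$ contains $B(x_j,\rho)$ but not the origin, so (A2) gives $v_n^\top x_{j+1}\ge v_n^\top x_j$. Applying this for $j=n,\dots,N-1$ completes the induction.

So for each edge $e=(x,x')$, the function $t_e$ is nondecreasing along the chain of $e$. By (A1), it is nonincreasing along every other chain. Thus $t_e\ge\delta_e+\rho$ at $x'$ and at the later samples of its chain, while $t_e\le-\delta_e-\rho$ at all other samples. The term of $e$ in (4) equals $x'-x$ on the balls around the former samples, and $0$ on the balls around the latter. On each ball, the sum (4) therefore telescopes to the center of that ball. ∎

## B Additional remarks

The other two theorems of Zeno et al. (2023) are not needed above. For completeness, we note that their original arguments can also be condensed to a few lines.

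**Data on a subspace (their Theorem 2).** *If $X$ lies in a subspace $S$ with orthogonal projector $P$, then every minimizer of (2) satisfies $f(y)=Pf(Py)$.*

Translating by a sample, we may assume that $0\in X$ and write $f$ as in Lemma 1. The function $Pf(Py)$ is feasible, because $P$ maps each ball into itself and fixes its center. Its cost is at most $\sum_k\|Pa_k\|\|Pw_k\|$. Minimality of $f$ forces $a_k,w_k\in S$ for every $k$, which gives the claim. ∎

**Univariate generalization (their Theorem 1).** Let $X=\{x_1<\dots<x_N\}$ with $N\ge2$, and put $I=[x_1,x_N]$. Let $x$ have a finite second moment and a density that is positive on $I$. Let $y=x+\sigma\epsilon$, with $\epsilon$ standard normal and independent of $x$. The empirical MMSE denoiser averages the $x_n$ with weights proportional to $e^{-(y-x_n)^2/2\sigma^2}$. The NN denoiser is defined like $\phi_\ell$, with each plateau spanned by the noisy training copies of $x_n$. As in the original proof, the plateaus shrink to points as $\sigma\to0^+$. *In this limit, the NN denoiser has the strictly smaller mean squared error.*

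Almost surely, the two estimates tend to the point nearest to $x$ in $X$ and in $I$, respectively. Both take values in $I$, so by dominated convergence their errors tend to $\mathbb E\operatorname{dist}(x,X)^2$ and $\mathbb E\operatorname{dist}(x,I)^2$. The two distances agree outside $I$, and the first is strictly larger almost everywhere on $I$. ∎
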